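\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informal}{Informal Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\sL}{\mathsf L}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Optimal polynomial-size approximation of projected Volterra laws\\ by hypergeometric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

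\begin{abstract}
Arabpour, Armstrong, Galimberti, Kratsios and Livieri proved that hypergeometric networks (HGNs) approximate causal maps between Cartan--Hadamard manifolds, and hence the Gaussian projection of the conditional law of a Volterra process. If accuracy $\eps$ requires a memory of $\eps^{-r}$ steps, their size bound is exponential in $\eps^{-r}$ and in the dimension, and it grows with the time horizon. We determine the optimal size, up to a constant factor, for causal maps of Volterra type over long or infinite horizons. For the Gaussian projection of a $d$-dimensional process with $C^s$ coefficients it is $\eps^{-r}+\eps^{-d/s}$. If the coefficients are approximable by small networks, the size is also polynomial in $d$. The latent volatility, previously required to be bounded, needs only a first moment. The geometric reason is that the barycenter of $e^{A+Z}$ is a real-analytic function of the symmetric matrix $A$, with bounds that depend on the law of $Z$ only through $\E\|Z\|$.
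\end{abstract}

\section{Introduction}

A forecast of a Volterra process is a probability measure that depends on the whole observed path. Arabpour et al.~\cite{AAGKL} approximate such forecasts in two stages. They first average out the latent volatility by taking a barycenter in a non-positively curved manifold $\mathcal N_d$ of Gaussian measures. They then approximate the resulting causal map by an HGN, a geometric network whose parameters are updated at each time by a hypernetwork.

Their main result \cite[Theorem 17]{AAGKL} covers causal maps that are determined to accuracy $\eps$ by a H\"older or smooth function of the last $H\lesssim\eps^{-r}$ inputs. Over $T$ steps it uses $\tilde O(T^4P^3)$ parameters, where $P$ is the parameter count of the network active at one time. For a $d$-dimensional process the estimate for $P$ contains the factor $3^{Hd}$. For a polynomially decaying kernel the guarantee is therefore exponential in a power of $1/\eps$, however smooth the coefficients are.

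We replace this guarantee by a polynomial one of optimal order.
1) For causal maps of Volterra type between arbitrary Cartan--Hadamard manifolds, the optimal size is a sum of three powers of $1/\eps$, with no logarithmic factor (Theorem~\ref{thm:main}).
2) For Gaussian projections it is $\eps^{-r}+\eps^{-d/s}$ (Theorem~\ref{thm:gauss}). The costs of memory and of dimension add, and the latent volatility affects only the constant.
3) The barycenter causes no curse of dimensionality: the size is polynomial in $d$ whenever this is true of the coefficients (Theorem~\ref{thm:dim}).
4) The last two results need only a first moment of the latent factor. The possibility of replacing boundedness by an exponential moment condition was raised in \cite[Remark 6]{AAGKL}.

The polynomial bounds use the Volterra structure. Some such structure is necessary: under the hypotheses of \cite[Theorem 17]{AAGKL} alone, exponential size cannot be avoided (Proposition~\ref{prop:curse}).

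\paragraph{Outline.}
\begin{enumerate}
\item Section~\ref{s:geo} collects the geometric facts we use.
\item Section~\ref{s:setting} defines the processes and their projections.
\item Section~\ref{s:proj} establishes the regularity of the projection under a first moment.
\item Section~\ref{s:approx} states the static and then the dynamic approximation results.
\end{enumerate}
The proofs are in the appendices. Statement numbers in \cite{AAGKL} refer to the arXiv version.

\subsection{Related Work}

HGNs combine the geometric networks of Kratsios and Papon~\cite{KP} with the hypernetwork constructions of~\cite{AKP,GKL}. The general theorems there treat a window of inputs as one high-dimensional variable. Pan, Hutter and B\"olcskei~\cite{PHB} show that recurrent networks attain the metric entropy of Lipschitz fading-memory systems. For polynomial decay that entropy is exponential in a power of $1/\eps$, and Proposition~\ref{prop:curse} is an analogue for HGNs. A different obstruction caused by long memory, for linear recurrent networks, is studied in~\cite{LHEL}. That compositional structure improves approximation rates is a familiar principle; see e.g.~\cite{SH}. Here the number of inputs is unbounded, and the outer function is a barycenter whose regularity has to be proved. We know of no earlier polynomial bound for Gaussian projections with long memory.

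Barycenters of integrable laws on non-positively curved spaces are treated by Sturm~\cite{Sturm}, following Karcher~\cite{Karcher}. For positive matrices and operators see~\cite{HL,LP}, and for analyticity results on means of finitely many points see Lawson~\cite{Lawson}. The usual comparison of the log-Euclidean and affine-invariant distances, given in sharp form in~\cite{SW}, deteriorates with the condition numbers of the two points. Our Lemma~\ref{lem:cong} has a constant that depends only on the base point, which is what permits heavy tails.

The network constructions adapt known devices. These are the multiscale coding of H\"older functions~\cite{KT}, medians over shifted grids~\cite{LSYZ,Siegel}, multilevel allocation of accuracy~\cite{Giles}, and freezing a Monte Carlo sample into a network~\cite{GHJW}. Sharing work between many evaluations of one function goes back to Uhlig~\cite{Uhlig}; we use the folklore route through Strassen's algorithm~\cite{Strassen}. The hypernetwork uses the Cantor coding of Siegelmann and Sontag~\cite{SS}; see~\cite{AHB} for a recent use in approximation theory. The lower bounds use the counting method of Goldberg and Jerrum~\cite{GJ}.

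\section{Geometric Background}\label{s:geo}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A Cartan--Hadamard manifold is a complete, simply connected Riemannian manifold of non-positive curvature. On it each $\Exp_y$ is a diffeomorphism whose inverse $\Log_y$ is $1$-Lipschitz.

Our main example is the cone of positive definite $d\times d$ matrices with the distance $d_+(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$; see \cite[Chapter 6]{Bhatia}. Its geodesics $P\#_\theta Q=P^{1/2}(P^{-1/2}QP^{-1/2})^\theta P^{1/2}$ satisfy
\begin{equation}\label{eq:convex}
d_+(P\#_\theta Q,P'\#_\theta Q')\le(1-\theta)d_+(P,P')+\theta\, d_+(Q,Q'),\qquad 0\le\theta\le1.
\end{equation}
For $X$ in the space $\Sym(d)$ of real symmetric matrices,
\begin{equation}\label{eq:dexp}
e^{-X/2}\,D\exp_X(E)\,e^{-X/2}=\mathcal S_XE:=\int_{-1/2}^{1/2}e^{uX}Ee^{-uX}\,du .
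\end{equation}
In an eigenbasis of $X$, with eigenvalues $x_i$, the operator $\mathcal S_X$ multiplies entry $(i,j)$ by $\int_{-1/2}^{1/2}e^{u(x_i-x_j)}du\in[1,e^{\|X\|}]$. Hence
\begin{equation}\label{eq:compare}
\|X-X'\|_F\le d_+(e^X,e^{X'})\le e^{\max\{\|X\|,\|X'\|\}}\|X-X'\|_F .
\end{equation}

Set $\sL(B,X)=\log(e^{-B/2}e^Xe^{-B/2})$. This is $\Log_{e^B}(e^X)$, with the tangent space identified isometrically with $(\Sym(d),\|\cdot\|_F)$. If $X$ is random and integrable, the law of $e^X$ has a barycenter $e^{B_*}$ \cite[Proposition 4.3]{Sturm}. By \cite[Theorem 3.1]{HL}, $B_*$ is the unique solution of
\begin{equation}\label{eq:karcher}
\E\,\sL(B_*,X)=0 .
\end{equation}
We also use Karcher's inequality, whose short proof is recalled in Appendix~\ref{a:matrix}:
\begin{equation}\label{eq:residual}
d_+(e^B,e^{B_*})\le\|\E\,\sL(B,X)\|_F\qquad\text{for all }B\in\Sym(d).
\end{equation}

Following \cite[Proposition 7]{AAGKL}, we give the set $\mathcal N_d$ of non-singular Gaussian measures the Cartan--Hadamard structure with distance
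\[
d_{\mathfrak J}\big(\mathcal N(a,P),\mathcal N(a',Q)\big)^2=|a-a'|^2+\tfrac12d_+(P,Q)^2 .
\]
Its exponential map at $\mathcal N(0,I)$ sends $(a,B)$ to $\mathcal N(a,e^B)$.

\section{Problem Setting}\label{s:setting}

Let $\mu(t,\cdot):\R^d\to\R^d$ and $\sigma(t,\cdot):\R^d\to\Sym(d)$. Let $\kappa(t,i)\ge0$ satisfy $\sum_{i=0}^t\kappa(t,i)\le1$, and put $\kappa(t,i)=0$ for $i<0$. Let $(\mathbf S_t)$ be a latent $\Sym(d)$-valued process. Define
\[
a_t(x)=\sum_{i=0}^t\kappa(t,i)\mu(t,x_i),\qquad A_t(x)=\sum_{i=0}^t\kappa(t,i)\sigma(t,x_i),\qquad Z_t=\sum_{i=0}^t\kappa(t,i)\mathbf S_i .
\]
The Volterra process of \cite{AAGKL} is
\[
X_{t+1}=X_t+a_t(X)+\exp\big(\tfrac12(A_t(X)+Z_t)\big)\,\xi_t ,
\]
where the $\xi_t$ are independent standard Gaussian vectors, independent of $\mathbf S$. Its \emph{Gaussian projection} $\Pi_t(x)$ is the barycenter in $\mathcal N_d$ of the law of the random point $\mathcal N(x_t+a_t(x),e^{A_t(x)+Z_t})$.

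\begin{assumption}[Integrable latent factor]\label{ass:moment}
There is $R\ge1$ with $\E\|\mathbf S_t\|\le R$ for all $t$.
\end{assumption}

Since $d_+(I,e^{A+Z})=\|A+Z\|_F$, integrability of $Z_t$ is exactly what Sturm's definition of the barycenter requires. We assume nothing about the dependence structure of $\mathbf S$, and no regularity of $\mu,\sigma,\kappa$ in $t$.

\section{Gaussian random projections with an integrable latent factor}\label{s:proj}

Let $\mathcal P_R$ be the set of laws $\nu$ on $\Sym(d)$ with $\int\|Z\|\,\nu(dZ)\le R$. For $\nu\in\mathcal P_R$ let $\Gamma_\nu(A)$ be the matrix logarithm of the barycenter of $e^{A+Z}$, $Z\sim\nu$. The law $\nu_t$ of $Z_t$ lies in $\mathcal P_R$. Since $d_{\mathfrak J}$ is a product metric,
\begin{equation}\label{eq:factor}
\Pi_t(x)=\mathcal N\big(x_t+a_t(x),\ \exp\Gamma_{\nu_t}(A_t(x))\big).
\end{equation}

\paragraph{Intuitive idea.} A small change of $A$ can move $e^{A+Z}$ by an amount exponentially large in $\|Z\|$. The Wasserstein contraction argument of \cite{AAGKL} therefore needs light tails. However, \eqref{eq:karcher} sees $e^{A+Z}$ only through the logarithm at the barycenter, and this logarithm undoes the expansion. The next lemma makes the cancellation precise.

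\begin{lemma}[Congruences in logarithmic coordinates]\label{lem:cong}
For every invertible real $d\times d$ matrix $g$ and all $X,X'\in\Sym(d)$,
\[
\|\log(ge^Xg^\top)-\log(ge^{X'}g^\top)\|_F\le\|g\|\,\|g^{-1}\|\,\|X-X'\|_F .
\]
In particular $\sL(B,\cdot)$ is $e^{\|B\|}$-Lipschitz on all of $\Sym(d)$.
\end{lemma}

\begin{theorem}[Stability and analyticity]\label{thm:reg}
For $\nu\in\mathcal P_R$ and $A,A'\in\Sym(d)$:
\begin{enumerate}
\item[(i)] $\|\Gamma_\nu(A)\|\le\|A\|+R$;
\item[(ii)] $d_+(e^{\Gamma_\nu(A)},e^{\Gamma_\nu(A')})\le e^{\|A\|+R}\|A-A'\|_F$;
\item[(iii)] $\Gamma_\nu$ is real-analytic, and its derivatives of order $k$ on $\{\|A\|\le M\}$ are bounded by a constant depending only on $k,d,M,R$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{a:matrix} and~\ref{a:reg}.\end{proof}

By \eqref{eq:factor}, $\Pi_t$ is Lipschitz, uniformly in $t$, when $\mu,\sigma$ are uniformly Lipschitz and $\sigma$ is bounded. It is smooth when they are smooth. In \cite[Theorem 9 and Proposition 10]{AAGKL} these conclusions are obtained for bounded $\mathbf S$ and for $\mathbf S=0$, respectively.

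\section{Optimal approximation of manifold-valued processes}\label{s:approx}

\begin{informal}
Suppose the kernel decays like $(\mathrm{lag})^{-1-1/r}$ and the coefficients are $C^s$. Then one HGN of size $O(\eps^{-r}+\eps^{-d/s})$ approximates the Gaussian projection to accuracy $\eps$ on bounded paths, at all times. No smaller order is possible.
\end{informal}

\subsection{Standing Assumptions}

Let $\mathcal N$ and $\mathcal M$ be Cartan--Hadamard manifolds of dimensions $D,d'\ge1$. No lower curvature bound is assumed. As in the constructions of \cite{AAGKL}, we fix a base point in each. We identify the tangent spaces there isometrically with $\R^D$ and $\R^{d'}$ and omit the base points from $\Exp$ and $\Log$. Fix $\rho\ge1$, and put $\mathcal Q=[-\rho,\rho]^D$ and $\mathcal B=\Exp(\mathcal Q)\subset\mathcal N$. For Volterra processes, $\mathcal N=\R^d$, $\mathcal B=\mathcal Q$, and $\mathcal M=\mathcal N_d$ with base point $\mathcal N(0,I)$.

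Write $s>0$ as $s_0+\alpha$ with $s_0$ an integer and $0<\alpha\le1$. The $C^s$ norm is the largest of the sup norms of the partial derivatives of order at most $s_0$ and the $\alpha$-H\"older constants of those of order $s_0$. Thus $s=1$ is the Lipschitz case.

\begin{definition}[HGN, {\cite[Definition 15]{AAGKL}}]
An HGN with history $H$ consists of a ReLU multilayer perceptron (MLP) $\hat f_\vartheta:\R^{(1+H)D}\to\R^{d'}$ with variable parameters $\vartheta$, called the \emph{expert}; a ReLU MLP $h:\R^{d^\star}\to\R^{d^\star}$, called the \emph{hypernetwork}; a state $z_0\in\R^{d^\star}$; and a linear readout $\tilde L$. For $t\ge0$ it computes
\[
F(x)_t=\Exp\hat f_{\tilde Lz_t}(\Log x_{t-H},\dots,\Log x_t),\qquad z_{t+1}=h(z_t).
\]
Its \emph{size} is the number of neurons of both MLPs, inputs and outputs included, plus the number of non-zero entries of $\tilde L$ and of the weights and biases of $h$.
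\end{definition}

Counting zero entries too would turn a size $W$ into $O(W^3)$, so our bounds remain polynomial under that convention.

\subsection{Static Case}

A \emph{programmable network} is a ReLU MLP whose weights and biases are affine functions of a \emph{program} $b\in\{0,1\}^n$. Its \emph{cost} is the sum of $n$, the number of neurons, and the number of non-zero coefficients of these affine functions. We need two such networks. The first evaluates one function at many points more cheaply than separate copies would.

\begin{proposition}[Simultaneous evaluation]\label{prop:batch}
Let $s>0$, $q\in\mathbb N_+$ and $0<\delta\le1$, and put $N=\delta^{-D/s}$ and $\gamma=1/12$. There is a programmable network of depth at most $C\log_2^C(2/\delta)$ and cost at most
\[
C\,(q^{1-\gamma}N+qN^{1-\gamma}),\qquad C=C(D,s),
\]
with the following property. For every $\phi$ in the unit ball of $C^s([0,1]^D)$ there is a program under which, for all inputs $u_1,\dots,u_q\in[0,1]^D$ and all $j$, the $j$-th output is within $\delta$ of $\phi(u_j)$.
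\end{proposition}

By rescaling, this applies to any fixed cube, norm bound and number of components.

\begin{proposition}[Barycenters at polynomial cost]\label{prop:bary}
There is an absolute constant $c_0$ such that, for $M,R\ge1$ and $0<\eps\le1/2$, there is a programmable network of cost at most $C(M,R)(d/\eps)^{c_0}$ with the following property. For every $\nu\in\mathcal P_R$, some program approximates $\Gamma_\nu$ on $\{\|A\|\le M\}$ to within $\eps$ in Frobenius norm.
\end{proposition}
\begin{proof}See Appendix~\ref{a:static} for both propositions.\end{proof}

\subsection{Dynamic Case}

\begin{definition}[Causal maps of Volterra type]
Let $m\in\mathbb N_+$, $r,s,k>0$ and $\lambda\ge1$. The class $\mathcal V$ consists of the maps
\[
f(x)_t=\Exp G_t\Big(\sum_{j\ge0}K_{t,j}\,\phi_t(\Log x_{t-j})\Big),\qquad x\in\mathcal B^{\Z},\ t\ge0,
\]
where $\phi_t:\mathcal Q\to\R^m$, $K_{t,j}\in\R^{m\times m}$ and $G_t:\R^m\to\R^{d'}$ satisfy
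\[
\|\phi_t\|_{C^s}\le\lambda,\qquad\|K_{t,j}\|\le\lambda(1+j)^{-1-1/r},\qquad\|G_t\|_{C^k}\le\lambda .
\]
We call the argument of $G_t$ the \emph{memory statistic}.
\end{definition}

\begin{theorem}[Optimal size of HGNs]\label{thm:main}
Put $\bar k=\min\{k,1\}$ and
\[
\Phi(\eps)=\eps^{-r/\bar k}+\eps^{-D/(s\bar k)}+\eps^{-m/k}.
\]
There are $C,c,\eps_0>0$, depending only on the pointed manifolds and on $\rho,m,r,s,k,\lambda$, such that:
\begin{enumerate}
\item[(a)] For every $0<\eps\le1$ and $f\in\mathcal V$ there is an HGN $F$ of size at most $C\Phi(\eps)$ with
\[
\sup_{t\ge0}\ \sup_{x\in\mathcal B^{\Z}}d_{\mathcal M}\big(f(x)_t,F(x)_t\big)<\eps .
\]
Its hypernetwork has one hidden layer, its expert has depth polylogarithmic in $1/\eps$, and only $z_0$ depends on $f$.
\item[(b)] For $\eps\le\eps_0$ and every horizon $T\ge\Phi(\eps)$ there is $f\in\mathcal V$ such that every HGN with error less than $\eps$ on $\mathcal B^\Z$ at the times $0\le t\le T$ has size at least $c\Phi(\eps)$.
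\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal size for Gaussian projections]\label{thm:gauss}
Let Assumption~\ref{ass:moment} hold, and suppose that for all $t$ and $j$
\[
\|\mu(t,\cdot)\|_{C^s(\mathcal Q)}\le\lambda,\qquad\|\sigma(t,\cdot)\|_{C^s(\mathcal Q)}\le\lambda,\qquad\kappa(t,t-j)\le\lambda(1+j)^{-1-1/r}.
\]
For every $0<\eps\le1$ there is an HGN $F$ of size at most $C(\eps^{-r}+\eps^{-d/s})$ with
\[
\sup_{t\ge0}\ \sup_{x\in\mathcal Q^{\Z}}d_{\mathfrak J}\big(\Pi_t(x),F(x)_t\big)<\eps .
\]
Conversely, for small $\eps$ and every horizon $T\ge\eps^{-r}+\eps^{-d/s}$, some process of this kind requires size $c(\eps^{-r}+\eps^{-d/s})$ for accuracy $\eps$ up to time $T$. The constants depend only on $d,r,s,\lambda,\rho,R$.
\end{theorem}

Both decay conditions of \cite{AAGKL} are covered. Polynomial decay with exponent $\alpha<-1$ gives $r=1/(|\alpha|-1)$, and exponential decay allows every $r>0$. The exponent $d/s$ is due to the coefficients alone, as the next result shows.

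\begin{theorem}[Polynomial dependence on the dimension]\label{thm:dim}
There is an absolute constant $c_0$, and for $M,R\ge1$ a constant $C=C(M,R)$, with the following property. Let Assumption~\ref{ass:moment} hold, $0<\eps\le1/2$, $T\le\infty$ and $H,n\in\mathbb N$. Suppose that for all $t\le T$:
\begin{enumerate}
\item[(i)] $|\mu(t,x)|_\infty\le M$ and $\|\sigma(t,x)\|\le M$ on $\mathcal Q$;
\item[(ii)] a ReLU MLP with at most $n$ neurons and parameters bounded by $2^n$ approximates $(\mu(t,\cdot),\sigma(t,\cdot))$ on $\mathcal Q$ to within $\eps/C$, in the Euclidean and Frobenius norms;
\item[(iii)] $\sum_{j>H}\kappa(t,t-j)\le\eps/(C\sqrt d)$.
\end{enumerate}
Then $\Pi_t(x)$ is approximated to within $\eps$, for all $t\le T$ and $x\in\mathcal Q^\Z$, by an HGN of size at most
\[
C(1+H)\Big(n\log_2\frac{(1+H)\rho}{\eps}\Big)^{c_0}+C\Big(\frac d\eps\Big)^{c_0}.
\]
\end{theorem}

For finite $T$, condition (iii) holds for every kernel with $H=T$. Under the decay in Theorem~\ref{thm:gauss} it holds for $T=\infty$ with $H=O((\sqrt d/\eps)^r)$.

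\begin{proposition}[Smoothness and fading memory are not enough]\label{prop:curse}
Let $\mathcal N=\mathcal M=\R$, $r>0$ and $k\in\mathbb N_+$. There are $\lambda,c>0$ such that for $0<\eps\le1$ and $H=\lfloor\eps^{-r}\rfloor$ there is a causal map on $[0,1]^\Z$ with the following properties. It is $(r,k,\lambda)$-smooth in the sense of \cite[Definition 16]{AAGKL}, with memory at most $\lceil(2/\eps')^r\rceil$ at each accuracy $\eps'$. Every HGN with error less than $\eps$ up to time $H$ has size at least $c\,2^{H/2}$.
\end{proposition}
\begin{proof}[Proofs]The upper bounds are proved in Appendix~\ref{a:dynamic} and the lower bounds in Appendix~\ref{a:lower}.\end{proof}

\begin{table}[ht]
\centering
\caption{\textbf{Guarantees for the Gaussian projection.} Over long horizons $H\asymp\eps^{-r}$.}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
& Arabpour et al.~\cite{AAGKL} & This paper\\
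\midrule
Latent factor & bounded; zero for smoothness & first moment\\
Horizon & finite & infinite\\
Size bound & $\tilde O(T^4P^3)$ with $P\ge3^{Hd}$ & $O(\eps^{-r}+\eps^{-d/s})$\\
Lower bound & none & matching\\
Growth in $d$, for network coefficients & exponential & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Arbitrary window maps]
Any $C^k$ function of the last $H$ inputs is of Volterra type with $m=HD$. Take $\phi_t(u)=(u,0,\dots,0)$, let $K_{t,j}$ move $u$ to the $j$-th block, and let $G_t$ be the function in normal coordinates, cut off outside $\mathcal Q^H$. On a finite time interval, any compact set of paths takes values in $\mathcal B$ once $\rho$ is large. So Theorem~\ref{thm:main}(a) recovers the universality assertion of \cite[Theorem 17]{AAGKL} for H\"older and smooth maps. For fixed $H$ and uniformly bounded $C^k$ norms it gives size $O(\eps^{-HD/k})$, since $r$ may be taken small and $s$ large.
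\end{remark}

\begin{remark}[Precision]
The coefficients may change arbitrarily at every step, so an approximant valid for all times must store infinitely many bits. Ours stores them in the digits of $z_0$. Polynomial size does not depend on this device. For finite $T$, Lemma~\ref{lem:weave} also gives an HGN whose state has entries in $\{0,1\}$, at $O(T+1)$ times the stated size.
\end{remark}

\section{Conclusion}

The Gaussian projection of a Volterra process is an analytic function of a memory statistic of fixed dimension, uniformly over latent factors with a bounded first moment. This reduces the size of an approximating HGN from exponential to the optimal order $\eps^{-r}+\eps^{-d/s}$. As in \cite{AAGKL}, the target is the projection; we do not estimate its distance from the true conditional law.

\subsection*{Future Research}

Our lower bounds concern long horizons and fixed base points. We have not optimized the exponent $c_0$, and our constant $C(M,R)$ is exponential in $M+R$. Whether networks of these sizes can be trained efficiently is not addressed here.

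\appendix

\section{Auxiliary results from geometry and matrix theory}\label{a:matrix}

\begin{proof}[Proof of \eqref{eq:residual}]
Put $P=e^B$, $P_*=e^{B_*}$ and $Q=e^X$. Since $\Log_P$ is $1$-Lipschitz,
\[
d_+(P_*,Q)^2\ge d_+(P,P_*)^2+d_+(P,Q)^2-2\langle\Log_PP_*,\Log_PQ\rangle .
\]
Adding the same inequality with $P$ and $P_*$ exchanged gives
\[
d_+(P,P_*)^2\le\langle\Log_PP_*,\Log_PQ\rangle+\langle\Log_{P_*}P,\Log_{P_*}Q\rangle .
\]
The last term has mean zero by \eqref{eq:karcher}. Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cong}]
We bound the differential of $X\mapsto Y=\log(ge^Xg^\top)$. The matrix $O=e^{-Y/2}ge^{X/2}$ is orthogonal. Differentiating $e^Y=ge^Xg^\top$ in a direction $E$ and using \eqref{eq:dexp} gives
\[
\dot Y=\mathcal S_Y^{-1}\big(O(\mathcal S_XE)O^\top\big).
\]
The operators $\mathcal S_X,\mathcal S_Y$ are self-adjoint for the Frobenius inner product. Passing to the adjoint, it suffices to show that for every real matrix $V$
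\begin{equation}\label{eq:adjoint}
\|\mathcal S_X(O^\top VO)\|_F\le\|g\|\|g^{-1}\|\,\|\mathcal S_YV\|_F .
\end{equation}

The entire function $U(z)=e^{zY}Oe^{-zX}$ has a norm depending only on $\operatorname{Re}z$. We have $U(1/2)=g$, and $U(-1/2)=g^{-\top}$ because $O=O^{-\top}$. The three-lines theorem gives $\|U(w)\|\le\|g\|^{1/2+w}\|g^{-1}\|^{1/2-w}$ for real $|w|\le1/2$. Since
\[
e^{wX}O^\top VOe^{-wX}=U(-w)^\top\,(e^{wY}Ve^{-wY})\,U(w),
\]
it follows that
\begin{equation}\label{eq:w}
\|e^{wX}O^\top VOe^{-wX}\|_F\le\|g\|\|g^{-1}\|\,\|e^{wY}Ve^{-wY}\|_F .
\end{equation}
Finally, computing in an eigenbasis shows that for every symmetric $X$ and every $V$
\[
\|\mathcal S_XV\|_F^2=\iint_{[-1/2,1/2]^2}\big\|e^{\frac{u+v}2X}Ve^{-\frac{u+v}2X}\big\|_F^2\,du\,dv .
\]
Square \eqref{eq:w}, put $w=(u+v)/2$, and integrate to obtain \eqref{eq:adjoint}.
\end{proof}

\begin{lemma}[A uniform complex neighbourhood]\label{lem:holo}
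For each $\Lambda>0$ there are $\tau,C>0$ with the following property. Let $B_0,X_0\in\Sym(d)$ with $\|B_0\|\le\Lambda$. Then $\sL(B,X)$, defined by the principal logarithm, is holomorphic in the complex matrices $B,X$ with $\|B-B_0\|,\|X-X_0\|<\tau$. There it satisfies $\|\sL(B,X)\|\le C(1+\|X_0\|)$.
\end{lemma}
\begin{proof}
Take $\tau\le1$. Constants depend only on $\Lambda$. The spectrum of $X$ lies within distance $1$ of the real axis, so $F_u(X)=u(u+e^X)^{-1}$ is defined for all $u>0$. Apply the symmetrically summed partial fraction expansion
\[
\frac1{1+e^z}=\frac12-\sum_{n\text{ odd}}\frac1{z-i\pi n}
\]
to $X-\log u$ and to $X_0-\log u$. The resolvent identity gives
\[
\|F_u(X)-F_u(X_0)\|\le\sum_{n\text{ odd}}\frac{\tau}{\pi|n|(\pi|n|-1)}\le\tau .
\]
In particular $\|F_u(X)\|\le2$.

Write $ue^B+e^X=J\,(u+e^X)$ with $J=I+(e^B-I)F_u(X)$. The value $J_0$ of $J$ at $(B_0,X_0)$ has inverse
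\[
J_0^{-1}=I+(I-e^{B_0})\,u\,(ue^{B_0}+e^{X_0})^{-1},
\]
of norm at most $1+e^{2\Lambda}$. Also $\|J-J_0\|\le C\tau$. For small $\tau$ we therefore have $\|J^{-1}\|\le C$, uniformly in $u$ and $X_0$. Hence the invertible matrix $N=e^{-B/2}e^Xe^{-B/2}$ satisfies $\|(u+N)^{-1}\|\le C/u$ for all $u>0$. Its spectrum avoids $(-\infty,0]$, so
\[
\log N=\int_0^\infty\big[(1+u)^{-1}I-(u+N)^{-1}\big]\,du
\]
is holomorphic in $(B,X)$.

Let $a=\max\{\|N\|,\|N^{-1}\|\}\in[1,e^{\Lambda+2+\|X_0\|}]$. The integrand has norm at most $1+2a$ for $u\le1/(2a)$, at most $4a/u^2$ for $u\ge2a$, and at most $C/u$ in between. Thus $\|\log N\|\le C(1+\log a)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}\label{a:reg}

(i) We have $e^{-\|X\|}e^{-B}\preceq e^{-B/2}e^Xe^{-B/2}\preceq e^{\|X\|}e^{-B}$. Operator monotonicity of the logarithm gives $\|\sL(B,X)+B\|\le\|X\|$. Take $B=\Gamma_\nu(A)$ and $X=A+Z$, integrate, and use \eqref{eq:karcher}.

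(ii) With $B=\Gamma_\nu(A)$, \eqref{eq:residual} and \eqref{eq:karcher} give
\[
d_+(e^B,e^{\Gamma_\nu(A')})\le\big\|\E[\sL(B,A'+Z)-\sL(B,A+Z)]\big\|_F .
\]
Now apply Lemma~\ref{lem:cong} and (i).

(iii) Put $V(A,B)=\E\,\sL(B,A+Z)$, and apply Lemma~\ref{lem:holo} with $\Lambda=M+R$. The radius $\tau$ is independent of $Z$, and the bound is integrable. So $V$ is holomorphic and bounded by $C(1+M+R)$ on the $\tau$-neighbourhood of every real point with $\|A\|\le M$ and $\|B\|\le M+R$. Cauchy's estimates bound each derivative of $V$ at these points, uniformly over $\nu\in\mathcal P_R$.

By \eqref{eq:residual} and \eqref{eq:compare}, $\|V(A,B)\|_F\ge\|B-\Gamma_\nu(A)\|_F$. Since $V(A,\Gamma_\nu(A))=0$, the derivative $\partial_BV(A,\Gamma_\nu(A))$ is invertible on $\Sym(d)$, with inverse of norm at most $1$. The analytic implicit function theorem and the uniqueness in \eqref{eq:karcher} show that $\Gamma_\nu$ is analytic, with $D\Gamma_\nu=-(\partial_BV)^{-1}\partial_AV$. Repeated differentiation expresses $D^k\Gamma_\nu$ as a fixed polynomial in $(\partial_BV)^{-1}$ and the derivatives of $V$ at $(A,\Gamma_\nu(A))$. By (i) all of these are uniformly bounded. \qed

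\section{Proofs in the static case}\label{a:static}

We allow linear neurons, since writing $v=\ReLU(v)-\ReLU(-v)$ removes them at a constant factor in cost. They serve to compose networks and to carry values across layers. A weight ranging over $\{-Ka,\dots,-a,0,a,\dots,Ka\}$ is programmable at cost $O(\log(2K))$. Boolean gates are $1-v$ and $\ReLU(v+v'-1)$, so a circuit with $n$ gates and inputs becomes an MLP of cost $O(n^2)$. Program bits can be fed to it as biases.

The median of $2D+1$ numbers is computed by a sorting network of cost polynomial in $D$. If $D+1$ of the numbers lie in an interval, so does their median.

\begin{lemma}[Binary digits]\label{lem:digits}
For $D,b\in\mathbb N_+$ there is an MLP of cost polynomial in $D$ and $b$ that maps each $u\in[0,1]^D$ to $2D+1$ vectors in $\R^{Db}$. At least $D+1$ of them list the $b$ binary digits of each coordinate of some point $v\in(2^{-b}\Z\cap[0,1))^D$ with $|u-v|_\infty\le2^{-b}$.
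\end{lemma}
\begin{proof}
Put $\zeta=2^{-b}/(2D+1)$ and $\chi(y)=\zeta^{-1}[\ReLU(y-\frac12+\zeta)-\ReLU(y-\frac12)]$. For $y_1\in[0,1)$, the recursion $\beta_l=\chi(y_l)$, $y_{l+1}=2y_l-\beta_l$ returns the first $b$ digits of $y_1$, unless $y_1\in2^{-b}\Z+(-\zeta,0)$. For $i=0,\dots,2D$, apply it to $\min\{u_j+i\zeta,1-2^{-b}\}$ for each coordinate $j$. For each $j$ at most one $i$ is exceptional. So at least $D+1$ values of $i$ are exceptional for no $j$, and these give the required points.
\end{proof}

\begin{lemma}[Simultaneous table lookup]\label{lem:lookup}
Let $N=2^n$ and $q\ge1$. There is a programmable network $(\R^n)^q\to\R^q$ of depth $O(n+1)$ and cost $O(q^{1-\gamma}N+qN^{1-\gamma})$ with the following property. For each table $\tau:\{0,1\}^n\to\{0,1\}$ there is a program under which the $j$-th output is $\tau(a_j)$ whenever the $j$-th input $a_j$ is Boolean, whatever the other inputs are.
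\end{lemma}
\begin{proof}
Adding dummy bits, assume that $n$ is even and positive. Split $a_j=(a_j',a_j'')$ into halves, and view $\tau$ as a $\sqrt N\times\sqrt N$ matrix. For $c\in\{0,1\}^{n/2}$ put
\[
e_c(a)=\ReLU\Big(1-\sum_{l:c_l=0}a_l-\sum_{l:c_l=1}(1-a_l)\Big).
\]
For Boolean $a$ this is the indicator of $a=c$. Form the $q\times\sqrt N$ matrix $E=(e_c(a_j'))_{j,c}$, and let the $j$-th output be
\[
\sum_c\ReLU\big((E\tau)_{jc}+e_c(a_j'')-1\big).
\]
It depends on no input other than $a_j$, and equals $\tau(a_j)$ when $a_j$ is Boolean. Apart from the product $E\tau$, the cost is $O(qn\sqrt N+qn^2)=O(qN^{1-\gamma})$.

Let $2^i$ be the largest power of two not exceeding $\min\{q,\sqrt N\}$. Pad $q$ to a multiple of $2^i$, which at most doubles it. Then $E\tau$ is obtained by adding up $qN/8^i$ products of $2^i\times2^i$ blocks.

Strassen's algorithm computes each block product exactly from $7^i$ products of a linear form in the left block with a linear form in the right block. The left forms and the final linear combinations take $O(i+1)$ layers and cost $O(7^i)$. The right forms depend only on $\tau$. They are integers of modulus at most $2^i$, because each recursion step adds or subtracts at most two blocks. We make them programmable weights, at cost $O(i+1)$ each. Since $\log_2(8/7)>1/6$, the total is
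\[
O\big(qN(i+1)(7/8)^i\big)=O(qN2^{-i/6})=O\big(qN(q^{-1/6}+N^{-1/12})\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
\textbf{Step 1: Coding $\phi$.} For a dyadic cube $J$ of side $2^{-\ell}$, write the Taylor polynomial of $\phi$ of degree $s_0$ at the lower corner of $J$ in the coordinates that map $J$ onto $[0,1]^D$. Round its coefficients to multiples of $2^{-\lceil\ell s\rceil}$ and call the result $p_J$. Then $|\phi-p_J|\le C2^{-\ell s}$ on $J$.

Let $J'$ be the parent of $J$, with $p_{J'}=0$ if $\ell=0$. In the coordinates of $J$, the coefficients of $p_J-p_{J'}$ are multiples of $2^{-\lceil\ell s\rceil-s_0}$. They are $O(2^{-\ell s})$, by the equivalence of norms on polynomials of degree $s_0$. So $p_J-p_{J'}$ is described by $O(1)$ bits, and level $\ell$ is described by $O(1)$ tables with $2^{\ell D}$ entries.

\textbf{Step 2: The network.} Take the least $L\ge0$ with $C2^{-Ls}\le\delta/2$, so that $2^{LD}=O(N)$. Take $b>L$ of order $\log(2/\delta)$ such that $\phi$ varies by at most $\delta/2$ over sup-distance $2^{-b}$. Apply Lemma~\ref{lem:digits} to each $u_j$, which gives $(2D+1)q$ strings.

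For each $\ell\le L$, use Lemma~\ref{lem:lookup} to read the level-$\ell$ tables for all strings at once. The address consists of the first $\ell$ digits of each coordinate. For a string that encodes a point $v$, a Boolean circuit of size polynomial in $b$ then evaluates the telescoping sum $\sum_{J\ni v}(p_J-p_{J'})(v)$ over the levels $\ell\le L$ exactly. For at least $D+1$ of the strings belonging to $u_j$, the result is within $\delta$ of $\phi(u_j)$. Output the median.

The lookups cost
\[
\sum_{\ell\le L}O\big(q^{1-\gamma}2^{\ell D}+q2^{(1-\gamma)\ell D}\big)=O(q^{1-\gamma}N+qN^{1-\gamma}).
\]
Everything else, including carrying values between layers, costs $q\,b^{O(1)}=O(qN^{1-\gamma})$. The depth is polynomial in $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bary}]
Put $\eta=\eps/(8d)$ and $M'=M+1$. Here ``polynomial'' means at most $C(M,R)$ times an absolute power of $d/\eps$. In Steps 1--3, $\|A\|\le M'$.

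\textbf{Step 1: Reduction to bounded support.} We pull large values of $Z$ towards the origin and increase their mass in proportion. For $\Theta\ge R$ put $\theta=\theta(Z)=\min\{1,\Theta/\|Z\|\}$. Define a probability measure $\nu'$ on $\{\|Z\|\le\Theta\}$ by
\[
\int\psi\,d\nu'=\frac1\omega\int\theta^{-1}\psi(\theta Z)\,\nu(dZ),\qquad\omega=\int\theta^{-1}d\nu\in[1,2].
\]
Let $B=\Gamma_\nu(A)$ and $X=A+Z$. The matrices $\sL(B,\theta X)$ and $\theta\sL(B,X)$ are the logarithms at $e^B$ of $I\#_\theta e^X$ and $e^B\#_\theta e^X$. By \eqref{eq:convex} they differ by at most $\|B\|_F$. With Lemma~\ref{lem:cong} and Theorem~\ref{thm:reg}(i), this gives
\[
\|\sL(B,A+\theta Z)-\theta\sL(B,A+Z)\|_F\le e^{\|B\|}\|A\|_F+\|B\|_F\le C\sqrt d .
\]
The left side vanishes if $\|Z\|\le\Theta$, and otherwise $\theta^{-1}=\|Z\|/\Theta$. Divide by $\theta$, integrate, and use \eqref{eq:karcher} for $\nu$ and \eqref{eq:residual} for $\nu'$:
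\[
d_+(e^{\Gamma_\nu(A)},e^{\Gamma_{\nu'}(A)})\le\Big\|\int\sL(B,A+Z)\,\nu'(dZ)\Big\|_F\le\frac{C\sqrt d\,R}{\Theta}.
\]
Fix a polynomial $\Theta$ for which this is at most $\eta$.

\textbf{Step 2: One sample for all $A$.} Put $\Lambda=M'+\Theta$ and $\Delta=\sqrt d\,\Lambda$. Draw $Z^1,\dots,Z^n$ independently from $\nu'$, and form the inductive means
\[
Y_1(A)=e^{A+Z^1},\qquad Y_i(A)=Y_{i-1}(A)\#_{1/i}\,e^{A+Z^i}.
\]
All these points are within distance $\Delta$ of $I$. By Sturm's law of large numbers \cite[Theorem 4.7 and its proof]{Sturm}, the mean squared distance from the $n$-th inductive mean to the barycenter is at most $1/n$ times the variance. Here this is at most $\Delta^2/n$.

By \eqref{eq:convex}, changing one $Z^i$ moves $Y_n(A)$ by at most $2\Delta/n$. For $n\ge\Delta^2/\eta^2$, the bounded differences inequality~\cite{McD} gives
\[
\mathbb P\big[d_+(Y_n(A),e^{\Gamma_{\nu'}(A)})>2\eta\big]\le\exp\big(-n\eta^2/(2\Delta^2)\big).
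\]
The set $\{\|A\|\le M'\}$ has a Frobenius $\eta e^{-\Lambda}$-net with at most $(3\sqrt dM'e^\Lambda/\eta)^{d^2}$ points. The logarithm of this number is polynomial. So for a polynomial $n$ independent of $\nu$, some sample has error at most $2\eta$ on the whole net. Both $Y_n$ and $e^{\Gamma_\nu}$ are $e^\Lambda$-Lipschitz in $A$, by \eqref{eq:convex}, \eqref{eq:compare} and Theorem~\ref{thm:reg}(ii). Together with Step 1, this gives $d_+(Y_n(A),e^{\Gamma_\nu(A)})\le5\eta$ for all $A$.

Round the $Z^i$ to dyadic symmetric matrices with Frobenius error at most $\eta e^{-\Lambda-1}$. This adds at most $\eta$. Their polynomially many digits form the program.

\textbf{Step 3: Computation.} For dyadic $A$ of polynomial bit length, we compute $\log Y_n(A)$ to within $\eta$ in polynomial time. Each step $P\#_\theta Q$ consists of a bounded number of products, exponentials and logarithms. The positive matrices involved have spectrum in $[2^{-K},2^K]$ for an integer $K=O(\Delta)$, and there these operations have Lipschitz constants $2^{O(K)}$.

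Exponentials are computed to $b$ bits from $O(K+b)$ terms of the Taylor series. For logarithms, use the commuting factorization
\[
2^{-K-1}Q=Q(Q+2^{-K})^{-1}\cdot\prod_{i=-K}^{K-1}(Q+2^i)(Q+2^{i+1})^{-1}\cdot2^{-K-1}(Q+2^K).
\]
Each factor has spectrum in $[1/2,1]$, so its logarithmic series converges geometrically. Rational matrices can be inverted in polynomial time. Polynomial precision and time thus suffice to perform each step with $d_+$-error $\eta/(2n)$, and by \eqref{eq:convex} these errors at most add. Compute the final logarithm to within $\eta/2$. By \eqref{eq:compare}, we obtain a Boolean circuit of polynomial size that maps the digits of $A$ and the program to a matrix within $7\eta$ of $\Gamma_\nu(A)$.

\textbf{Step 4: Real inputs.} Let $\|A\|\le M$. Rescale its $d(d+1)/2$ free entries to $[0,1]$ by a dyadic affine map and apply Lemma~\ref{lem:digits}. With polynomially many digits, a majority of the strings encode matrices $A'$ with $\|A'-A\|_F\le\eta e^{-M-R}$. For these, Theorem~\ref{thm:reg}(ii) shows that the circuit's output is within $8\eta=\eps/d$ of $\Gamma_\nu(A)$. The entrywise median has error at most $\eps/d$ in each entry, and so at most $\eps$ in Frobenius norm.
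\end{proof}

\section{Proofs in the dynamic case}\label{a:dynamic}

\begin{lemma}[Running a sequence of programs]\label{lem:weave}
Given a programmable network $\R^{(1+H)D}\to\R^{d'}$ of cost $W$ and programs $b^0,b^1,\dots$, there is an HGN of size $O(W)$ whose expert at time $t$ is this network under $b^t$. Its hypernetwork has one hidden layer, and only $z_0$ depends on the programs. For the times $t\le T<\infty$, the same holds with a state in $\{0,1\}^{d^\star}$ and size $O((T+1)W)$.
\end{lemma}
\begin{proof}
Put $c^t=\sum_{i\ge1}2\cdot3^{-i}b^{t+i}$ and $z_t=(1,b^t,c^t)$. A coordinate of $c^t$ lies in $[0,1/3]$ or in $[2/3,1]$, according as that coordinate of $b^{t+1}$ is $0$ or $1$. Hence, coordinatewise,
\[
b^{t+1}=\ReLU(3c^t-1)-\ReLU(3c^t-2),\qquad c^{t+1}=3\ReLU(c^t)-2b^{t+1}.
\]
This defines $h$. The expert's parameters are linear in $(1,b^t)$ with at most $W$ non-zero coefficients, which defines $\tilde L$. For the last assertion take $z_0=(1,b^0,\dots,b^T)$ and let $h$ shift the programs.
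\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $0<\eta\le1$ and $p=D/s$. Let $L\ge0$ be least with $2^{-L/r}\le\eta$, and put $H=2^{L+1}-2$. Constants are independent of $\eta$, $f$ and $t$.

\textbf{Step 1: The memory statistic.} For $0\le\ell\le L$, block $\ell$ consists of the $q_\ell=2^\ell$ lags $j$ with $2^\ell\le1+j<2^{\ell+1}$. Put
\[
w_\ell=1+\min\{\ell,L-\ell\},\qquad\delta_\ell=2^{-(L-\ell)/r}w_\ell^{-2},\qquad N_\ell=\delta_\ell^{-p}.
\]
Use Proposition~\ref{prop:batch} to evaluate $\phi_t$ to accuracy $\delta_\ell$ at all inputs of block $\ell$. Round the entries of the corresponding $K_{t,j}$ to multiples of $\delta_\ell2^{-\ell(1+1/r)}$, and make them programmable weights. Each costs $O(\log(2/\delta_\ell))=O(N_\ell^{1-\gamma})$. Sum within each block, and then over the blocks.

Block $\ell$ contributes an error of at most $C2^{-\ell/r}\delta_\ell=C2^{-L/r}w_\ell^{-2}$. The lags beyond $H$ contribute at most $C2^{-L/r}$. Since $\sum_\ell w_\ell^{-2}\le4$, the statistic is computed with error at most $C\eta$.

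\textbf{Step 2: Its cost.} Put $\theta=\max\{1,p/r\}$. Then $q_\ell\le2^{\theta\ell}$ and $N_\ell\le2^{\theta(L-\ell)}w_\ell^{2p}$. So the blocks cost at most
\[
C\sum_{\ell=0}^L\big(q_\ell^{1-\gamma}N_\ell+q_\ell N_\ell^{1-\gamma}\big)\le C2^{\theta L}\sum_{\ell=0}^Lw_\ell^{2p}\big(2^{-\gamma\ell}+2^{-\gamma(L-\ell)}\big)\le C2^{\theta L}\le C(\eta^{-r}+\eta^{-p}).
\]
Their depths are polylogarithmic in $1/\eta$. So is the cost of carrying the $L+1$ block sums to a common layer.

\textbf{Step 3: The outer map.} The true and the computed statistic lie in a fixed cube, on which $G_t$ is $\bar k$-H\"older. Proposition~\ref{prop:batch} with $q=1$ approximates $G_t$ there to accuracy $\eta^{\bar k}$, at cost $C\eta^{-\bar km/k}$. The total error in $\R^{d'}$ is at most $C\eta^{\bar k}$. Since $\Exp$ is Lipschitz on bounded sets, the same holds in $\mathcal M$. Take $\eta$ to be a small multiple of $\eps^{1/\bar k}$.

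We have built one programmable network of cost $O(\Phi(\eps))$, in which only the program depends on $f$ and $t$. Lemma~\ref{lem:weave} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gauss}]
Take $m=2d+d(d+1)/2$ and
\[
\phi_t(u)=(u,\mu(t,u),\sigma(t,u)),\qquad K_{t,j}=\operatorname{diag}\big(\mathbf 1_{j=0}I_d,\ \kappa(t,t-j)I_{m-d}\big).
\]
The statistic is $(x_t,a_t(x),A_t(x))$, and it lies in a fixed bounded set. Let $G_t(y,a,A)$ be $(y+a,\Gamma_{\nu_t}(A))$, written in orthonormal tangent coordinates and multiplied by a fixed smooth cutoff equal to $1$ on that set. By Theorem~\ref{thm:reg}(iii), $\|G_t\|_{C^k}$ is bounded for every $k$, uniformly in $t$ and in the law of $\mathbf S$. By \eqref{eq:factor}, $\Pi$ belongs to $\mathcal V$ with $k=\max\{1,ms/d\}$ and a larger $\lambda$. For this $k$ we have $\Phi(\eps)\le\eps^{-r}+2\eps^{-d/s}$.
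\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $C_1=C_1(M,R)$ be large. We take $C\ge C_1$, so that (ii) and (iii) hold with $C_1$ in place of $C$. Note that $n\ge d(d+3)/2$.

All networks in (ii) can be realized in one fully connected architecture of width $2n$ and depth $n$. On $\mathcal Q$ its output is $\rho2^{O(n^2)}$-Lipschitz in the parameters. So $O(n^2+\log(C_1\rho/\eps))$ program bits per parameter give accuracy $2\eps/C_1$. Use one copy for each lag $j\le H$. Round the weights $\kappa(t,t-j)$ down to multiples of $\eps/(C_1\sqrt d\,(1+H))$ and make them programmable. By (i) and (iii), the weighted sums $\hat a$ and $\hat A$ satisfy
\[
|\hat a-a_t(x)|,\ \|\hat A-A_t(x)\|_F\le(2+2M)\eps/C_1\le1 .
\]

Apply Proposition~\ref{prop:bary}, with $M+1$ in place of $M$, to obtain $\hat B$ within $\eps/C_1$ of $\Gamma_{\nu_t}(\hat A)$. Output $(x_t+\hat a,\hat B)$. By Theorem~\ref{thm:reg}(i), (ii) and \eqref{eq:compare}, the error in $d_{\mathfrak J}$ is at most
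\[
\big[(2+2M)(1+e^{M+R})+e^{M+R+2}\big]\,\eps/C_1<\eps .
\]
The costs of the two parts are bounded by the two terms of the stated estimate. Apply Lemma~\ref{lem:weave}.
\end{proof}

\section{Proofs of the lower bounds}\label{a:lower}

We use Warren's theorem~\cite{Warren} in the form given in~\cite{GJ}: $S\ge W$ real polynomials of degree at most $\Delta$ in $W$ variables take at most $(8e\Delta S/W)^W$ sign vectors in $\{-1,0,1\}^S$. For an HGN $F$, let $v_F(x,t)$ be the first coordinate of $\Log F(x)_t$. Since $\Log$ is $1$-Lipschitz, an error less than $\eps$ in $\mathcal M$ gives an error less than $\eps$ in $v_F$.

\begin{lemma}[Counting]\label{lem:count}
Fix $n$ triples $(x^i,t_i,a_i)$, each consisting of a path, a time $1\le t_i\le\tau$ and a real threshold. Suppose that every vector in $\{0,1\}^n$ equals $(\mathbf 1[v_F(x^i,t_i)>a_i])_{i\le n}$ for some HGN $F$ of size at most $W$. Then $n\le CW(\tau+W+\log n)$, with $C$ absolute.
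\end{lemma}
\begin{proof}
There are $2^{O(W\log(2W))}$ choices of the layer widths and of the positions of the non-zero entries. Fix one. At most $W$ real variables remain, including the entries of $z_0$. Also fix which neurons of $h$ are active in each of its first $\tau$ iterations; there are at most $2^{\tau W}$ choices. The expert's parameters at each time $t\le\tau$ are then polynomials of degree at most $\tau W+2$ in the variables.

For each $i$ and each of the at most $2^W$ activation patterns of the expert, its pre-activations and $v_F(x^i,t_i)-a_i$ are polynomials of degree at most $W(\tau W+2)$. The signs of these at most $nW2^W$ polynomials determine the actual activation patterns, layer by layer, and hence the vector in question. By Warren's theorem,
\[
2^n\le2^{O(W\log(2W))}\,2^{\tau W}\big(8eW(\tau W+2)\,n2^W\big)^W .
\]
Take logarithms.
\end{proof}

In particular, if all patterns occur on $N$ paths at the times $1,\dots,N$, then $N^2\le CW(N+W)$. Therefore
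\begin{equation}\label{eq:shatter}
W\ge cN .
\end{equation}
We also use the usual bump construction. A fixed cube in $\R^D$ contains $N$ points $u_i$ at mutual distances at least $cN^{-1/D}$. Summing disjoint rescaled bumps gives, for each $\omega\in\{0,1\}^N$, a function of $C^s$ norm at most $1$ with value $c_1N^{-s/D}\omega_i$ at $u_i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that every $f\in\mathcal V$ has an approximant of size at most $W$ up to time $T$. We bound $W$ below by a multiple of each term of $\Phi(\eps)$. The $c_i$ are small positive constants. Fix $G^0$ with $\|G^0\|_{C^k}\le1$ that near the origin equals $c_2|v_1|^ke_1$ if $k<1$, and $c_2v_1e_1$ if $k\ge1$.

\textbf{Step 1: The inner function.} Let $N=\lfloor c_3\eps^{-D/(s\bar k)}\rfloor\le T$, and use the constant paths $x^i\equiv\Exp u_i$. Take $G_t=G^0$, $K_{t,0}=I$, and $K_{t,j}=0$ for $j>0$. Given $\omega\in\{0,1\}^{N\times N}$, choose $\phi_t$ with $\phi_t(u_i)=c_1N^{-s/D}\omega_{ti}e_1$ for $1\le t\le N$. The first coordinate of $\Log f(x^i)_t$ is $0$ if $\omega_{ti}=0$. For small $c_3$ it is at least $2\eps$ otherwise. So \eqref{eq:shatter} applies with thresholds $\eps$.

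\textbf{Step 2: The outer function.} Take $\phi_t(u)=c_4\langle u,e_1\rangle e_1$. Put $K_{t,j}=c_4e_{[t-j]}e_1^\top$ for $j<m$ and $K_{t,j}=0$ otherwise, where $[\cdot]$ is the residue modulo $m$ in $\{1,\dots,m\}$. On an $m$-periodic path the statistic is constant in time, and it can be any point of $[-c_4^2\rho,c_4^2\rho]^m$. Apply the bump construction to $G_t$ on this cube, with $N=\lfloor c_3\eps^{-m/k}\rfloor$. Again \eqref{eq:shatter} applies.

\textbf{Step 3: The memory.} Keep this $\phi_t$, and take $G_t=G^0$ and $K_{t,j}=(1+j)^{-1-1/r}I$. An HGN of size at most $W$ has history less than $W$. At time $t$ it cannot distinguish the path $\Log x\equiv0$ from the path that differs from it by $\Log x_{t-j}=\rho e_1$ for $W\le j\le2W$. The two targets are at distance at least $cW^{-\bar k/r}$, and this must be less than $2\eps$. Hence $W\ge c\eps^{-r/\bar k}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gauss}]
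Take $\mathbf S=0$ and $\sigma=0$, and let $v_F$ be the first coordinate of the mean. Suppose that size $W$ suffices for every process in the class.

Repeat Step 1 with $\bar k=1$, $\kappa(t,t)=1$ for $t\ge1$, $\mu(t,\cdot)=\phi_t$, and thresholds $\langle u_i,e_1\rangle+\eps$. This gives $W\ge c\eps^{-d/s}$.

If $2W+1>T$, then $W\ge\eps^{-r}/3$. Otherwise repeat Step 3 at time $t=2W+1$, with $\mu(t,u)=c_4\langle u,e_1\rangle e_1$ and $\kappa(t,t-j)=c_4(1+j)^{-1-1/r}$ for $j<t$. This gives $W\ge c\eps^{-r}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curse}]
Fix a smooth $\psi:\R\to[0,1]$ with $\psi(0)=1$ that vanishes on $[1/8,\infty)$. For $\omega:\{0,1\}^H\to\{0,1\}$, put $f(x)_t=0$ for $t\ne H$, and
\[
f(x)_H=2\eps\sum_{v\in\{0,1\}^H}\omega(v)\,\psi\big(|(x_1,\dots,x_H)-v|^2\big).
\]
The summands have disjoint supports, and their directional derivatives of each order are bounded independently of $H$. So the $k$-th partial derivatives are $\lambda$-Lipschitz for some $\lambda=\lambda(k)$. At accuracy $\eps'>2\eps$ the map is approximated by zero. At accuracy $\eps'\le2\eps$ it is represented exactly with memory $H\le(2/\eps')^r$. Thus it is $(r,k,\lambda)$-smooth.

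If all these maps have approximants of size at most $W$, then Lemma~\ref{lem:count} applies with $n=2^H$, $\tau=H$ and thresholds $\eps$. It gives $2^H\le CW(W+H)$, and hence $W\ge c\,2^{H/2}$.
\end{proof}

\end{document}
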